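\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}

\title{The Last Iterate of the Projected Stochastic Subgradient Method:\\The Exact Constant on the Line\\and a Single Hard Objective in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stepsizes $\gamma/\sqrt t$, additive i.i.d.\ noise, and stochastic subgradients bounded by $b$, we show that the worst-case expected error of the $n$-th iterate on the real line is $(\kappa+o(1))\gamma b^2(\log n)/\sqrt n$, where $\kappa=0.1012\ldots$ is an explicit Gaussian constant.
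The lower bound holds with constant $\kappa$ at every horizon $n\ge2$, which raises the known constant $1/24$ to its optimal value.
We also show that no fixed objective on the line pays the logarithm, whereas a fixed objective in the plane can violate any prescribed rate $o((\log n)/\sqrt n)$.
\end{abstract}

\section{Introduction}

The projected stochastic subgradient method minimizes a convex function $f$ over a closed convex set $\X\subset\R^d$ by following unbiased estimates of its subgradients.
When the horizon is unknown, the usual stepsizes are $\eta_t=\gamma/\sqrt t$.
If $f$ has a minimizer and the estimates have bounded second moments, the last iterate then has expected error $O((\log n)/\sqrt n)$; see Shamir and Zhang~\cite{SZ13} for bounded domains and Orabona~\cite{Orabona20} for unbounded ones.
Beretta, Cesari, and Colomboni~\cite{BCC26} showed that the logarithm is needed on the line.
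For each $n\ge2$, they gave a multiple of $|x|$, depending on $n$, and scaled Rademacher noise for which the stochastic subgradients are bounded by $b$ and the expected error is at least $\gamma b^2(\log n)/(24\sqrt n)$.

In this note, we find the best constant in their theorem.
With $Z$ a standard Gaussian variable, it is
\[
    \kappa\coloneqq\max_{a\ge0}\;a\,\E\bigl[(Z-a)_+\bigr]=0.10122\ldots.
\]
More precisely, Theorem~\ref{thm:lower} gives, for every $n\ge2$, an instance that meets all the requirements of~\cite{BCC26} and satisfies
\[
    \E\Bigl[f(X_n)-\min_{x\in\R}f(x)\Bigr]\ge\kappa\gamma b^2\cdot\frac{\log n}{\sqrt n}.
\]
Theorem~\ref{thm:upper} gives the upper bound with constant $\kappa+o(1)$.
It is uniform over all closed intervals, convex objectives, and i.i.d.\ noise laws for which the stochastic subgradients are bounded by $b$, provided the initial distance to a minimizer stays bounded.
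The same theorem gives the exact asymptotic error for a whole class of anytime schedules.
For bounded noise that may depend on the history, it places the constant in $[\kappa,1/8]$; we do not determine it in that case.

We then ask whether the objective has to depend on the horizon.
Theorem~\ref{thm:fixed} shows that on the line it does, since every fixed instance has error $O(1/\sqrt n)$.
In the plane, for any $r_n=o((\log n)/\sqrt n)$, we construct one objective whose error under scaled Rademacher noise, divided by $r_n$, diverges along a deterministic subsequence, both in expectation and almost surely.
Thus, from dimension two on, no rate of smaller order can replace the classical one, even with a constant that depends on the instance.

We remark that the exact last-iterate bounds we know of concern worst cases over all dimensions.
This is so for the deterministic method~\cite{ZG23} and for smooth and proximal stochastic gradient descent~\cite{GS26,CR26}.
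The logarithmic lower bounds on bounded domains in~\cite{HLPR19,KS26} also use a dimension that grows with the horizon.
In fixed dimension, Beretta et al.~\cite{BCCP26a,BCCP26b} determined the error for constant stepsizes up to universal factors; with bounded noise on the line, it has no logarithm.
Ou and Wang~\cite{OW26} gave a scalar logarithmic lower bound for uniform averaging, again with a horizon-dependent objective.

\section{The optimal scalar bounded-i.i.d.\ lower bound}\label{sec:lower}

Fix $b>0$ and positive nonincreasing stepsizes $(\eta_t)_{t\ge1}$, and set
\[
    S_n\coloneqq\sum_{t=1}^{n-1}\eta_t,
    \qquad
    V_n\coloneqq\sum_{t=1}^{n-1}\eta_t^2.
\]
An \emph{instance} consists of a closed convex set $\X\subset\R^d$, a convex function $f\colon\X\to\R$ attaining its minimum $f_\star$, a Borel selection $g(x)\in\partial f(x)$ with $\|g\|\le b$, a deterministic point $X_1\in\X$, and a noise sequence $(W_t)_{t\ge1}$.
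Its iterates are
\begin{equation}\label{eq:update}
    X_{t+1}=\Pi_\X(X_t-\eta_tG_t),
    \qquad
    G_t\coloneqq g(X_t)+W_t,
\end{equation}
where $\Pi_\X$ is the Euclidean projection.
With $\F_t\coloneqq\sigma(W_1,\dots,W_{t-1})$, we require that $\E[W_t\mid\F_t]=0$ and $\|G_t\|\le b$ almost surely.
We call the instance \emph{scalar} if $d=1$, and \emph{i.i.d.}\ if the $W_t$ are i.i.d.

In every instance, $f$ is $b$-Lipschitz, $\|W_t\|\le2b$, and $\E[\|W_t\|^2\mid\F_t]\le b^2$.
Expanding the squared distance to a minimizer $x_\star$ gives
\begin{equation}\label{eq:distance}
    \E\bigl[\|X_n-x_\star\|^2\bigr]\le\|X_1-x_\star\|^2+b^2V_n.
\end{equation}
Dividing $f$, $g$, and $W_t$ by $b$ while multiplying the stepsizes by $b$ leaves the iterates unchanged, so we take $b=1$ in all proofs.

Throughout, $(\xi_t)_{t\ge1}$ are independent uniform signs.
Let $\varphi$ be the standard Gaussian density, and let
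\[
    Q(x)\coloneqq\Pb(Z>x),
    \qquad
    \psi(x)\coloneqq\E\bigl[(Z-x)_+\bigr]=\int_x^\infty Q(z)\,\mathrm dz,
\]
with $Q(\infty)=\psi(\infty)=0$.
Since $Q$ is log-concave, $\psi(x)/Q(x)=\int_0^\infty Q(x+z)/Q(x)\,\mathrm dz$ is nonincreasing.
Hence $\psi$ is log-concave, and the derivative $\psi(a)-aQ(a)$ of $a\psi(a)$ has a single positive zero $\alpha$.
Numerically,
\[
    \alpha=0.61200\ldots,\qquad
    Q(\alpha)=0.27026\ldots,\qquad
    \psi(\alpha)=0.16540\ldots,\qquad
    \kappa=\alpha\psi(\alpha)=0.10122\ldots.
\]

To reach $\kappa$ at every horizon, we need an explicit Gaussian comparison, which we obtain by Lindeberg's replacement method.
Write $h_t\coloneqq\sum_{k=1}^t1/k$.

\begin{lemma}\label{lem:gauss}
For every integer $K\ge2$ and every $y\in\R$, with $h\coloneqq h_K$,
\[
    \E\Biggl[\Biggl(\sum_{t=1}^K\frac{\xi_t}{\sqrt t}-y\Biggr)_{\!+}\Biggr]
    \ge
    \sqrt h\,\psi\Bigl(\frac y{\sqrt h}\Bigr)-\frac{0.143}{h^{3/2}}-\frac{0.17}{\sqrt K}.
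\]
\end{lemma}

\begin{proof}
Let $F$ be a smooth Lipschitz function with $F^{(4)}\le A$, and let $\delta>0$.
Let $P$ be the polynomial of degree at most three that agrees with $F$ to first order at $\pm\delta$.
Hermite's remainder formula gives $F(x)-P(x)\le A(x^2-\delta^2)^2/24$.
As $Z$ and $\xi_1$ have the same first three moments and $\E[(Z^2-1)^2]=2$,
\begin{equation}\label{eq:swap}
    \E[F(\delta Z)]-\E[F(\delta\xi_1)]\le A\delta^4/12.
\end{equation}

If all the $\xi_t$ in the statement were independent standard Gaussians, the expectation would be $\sqrt h\,\psi(y/\sqrt h)$.
Replace these Gaussians by signs in the order $t=1,\dots,K$.
At step $t<K$, the Gaussian terms of larger index have total variance $v_t\coloneqq h-h_t$.
Averaging over them turns the positive part into a function whose fourth derivative is at most $v_t^{-3/2}\max\varphi''=2\varphi(\sqrt3)v_t^{-3/2}\le0.18\,v_t^{-3/2}$.
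By~\eqref{eq:swap}, this step lowers the expectation by at most $0.015\,t^{-2}v_t^{-3/2}$.
For the last step, note that $\psi(x)-\E[(\xi_1-x)_+]$ is even, increases on $[0,1]$, and decreases afterwards.
That step therefore costs at most $\psi(1)/\sqrt K\le0.084/\sqrt K$.

It remains to add up the losses.
Since $v_t\ge(K-t)/K$ and $h_t\le h$,
\[
    \frac1{v_t}=\frac1h\Bigl(1+\frac{h_t}{v_t}\Bigr)\le\frac{1+h_t}h+\frac t{K-t}.
\]
The inequality $(x+z)^{3/2}\le\sqrt2(x^{3/2}+z^{3/2})$ then gives
\[
    \sum_{t=1}^{K-1}\frac1{t^2v_t^{3/2}}
    \le
    \frac{\sqrt2}{h^{3/2}}\sum_{t=1}^\infty\frac{(1+h_t)^{3/2}}{t^2}
    +\sqrt2\sum_{t=1}^{K-1}\frac1{\sqrt t\,(K-t)^{3/2}}.
\]
For the first sum on the right, we use the Euler sums $\sum_th_t/t^2=2\zeta(3)$ and $\sum_th_t^2/t^2=17\zeta(4)/4$; see~\cite{FS98}.
They give $\sum_t(1+h_t)/t^2\le4.05$ and $\sum_t(1+h_t)^2/t^2\le11.06$, so that sum is at most $6.7$ by Cauchy--Schwarz.
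Symmetrizing under $t\mapsto K-t$ shows that the second sum equals
\[
    \frac1{2\sqrt K}\sum_{t=1}^{K-1}\Bigl(\frac1t+\frac1{K-t}\Bigr)^{3/2}\le\frac{\sqrt2\,\zeta(3/2)}{\sqrt K}.
\]
The total loss is thus at most $0.015\bigl(9.5\,h^{-3/2}+5.3/\sqrt K\bigr)+0.084/\sqrt K$, which proves the lemma.
\end{proof}

The family of instances below and the unrolling of the recurrence come from~\cite{BCC26}.
The gain comes from keeping a positive part before taking expectations, treating the last step separately, and choosing the slope accordingly.

\begin{theorem}\label{thm:lower}
Let $\gamma>0$ and $\eta_t=\gamma/\sqrt t$.
For every integer $n\ge2$ there is $\epsilon\in(0,b/2]$ such that the scalar i.i.d.\ instance
\[
    \X=\R,\quad f(x)=\epsilon|x|,\quad g(x)=\epsilon\operatorname{sign}(x),\quad X_1=0,\quad W_t=(b-\epsilon)\xi_t,
\]
where $\operatorname{sign}(0)=0$, satisfies
\[
    \E\bigl[f(X_n)-f_\star\bigr]\ge\kappa\gamma b^2\cdot\frac{\log n}{\sqrt n}.
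\]
\end{theorem}

\begin{proof}
Clearly $|G_t|\le b$.
The iterates are proportional to $\gamma$, so we may take $\gamma=b=1$.
Let $\delta\coloneqq1/\sqrt{n-1}$ and $U\coloneqq X_{n-1}-\delta g(X_{n-1})$.
Averaging over the last sign gives
\begin{equation}\label{eq:last}
    \E\bigl[f(X_n)\bigr]=\epsilon\,\E\bigl[\max\{|U|,(1-\epsilon)\delta\}\bigr].
\end{equation}

If $n\le13$, take $\epsilon=1/2$, so that the error is at least $\delta/4$.
This suffices, because
\[
    \kappa\sqrt{1-1/n}\,\log n\le0.1013\sqrt{12/13}\,\log13<1/4.
\]

Now let $n\ge14$, and define
\[
    K\coloneqq n-2,\qquad
    h\coloneqq h_K,\qquad
    s\coloneqq\sum_{t=2}^{n-1}\frac1{\sqrt t},\qquad
    a\coloneqq\alpha\sqrt h,\qquad
    \epsilon\coloneqq\frac a{a+s}.
\]
Set $L\coloneqq\log n$.
Both $s-h$ and $h-L$ increase with $n$, and the latter tends to Euler's constant.
Evaluating them at $n=14$ gives
\begin{equation}\label{eq:harmonic}
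    3.1\le h\le s,
    \qquad
    L+0.46\le h\le L+0.58.
\end{equation}
In particular, $\epsilon\le1/2$.

Let $R\coloneqq\sum_{t=1}^K\xi_t/\sqrt t$.
Since $g(X_1)=0$ and $\epsilon s=(1-\epsilon)a$, summing the updates gives $|U|\ge(1-\epsilon)(|R|-a)$.
By~\eqref{eq:last}, the symmetry of $R$, Lemma~\ref{lem:gauss}, and the convexity of $\psi$,
\begin{align*}
    \frac{\E[f(X_n)]}{\epsilon(1-\epsilon)}
    &\ge\delta+2\,\E\bigl[(R-a-\delta)_+\bigr]\\
    &\ge2\sqrt h\,\psi(\alpha)-\frac{0.286}{h^{3/2}}+\bigl(1-2Q(\alpha)\bigr)\delta-\frac{0.34}{\sqrt K}.
\end{align*}
The last two terms have a nonnegative sum, as $1-2Q(\alpha)\ge0.45$ and $\delta\ge0.96/\sqrt K$.
Substituting $\epsilon$ and using~\eqref{eq:harmonic}, we obtain
\begin{equation}\label{eq:almost}
    \E\bigl[f(X_n)\bigr]
    \ge\frac{2\kappa s}{(a+s)^2}\Bigl(h-\frac{0.143}{\psi(\alpha)h}\Bigr)
    \ge\frac{2\kappa s}{(a+s)^2}\,(L+0.18).
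\end{equation}

By convexity, $s\le\int_{3/2}^nx^{-1/2}\,\mathrm dx=2\sqrt n-\sqrt6$.
Also, $2a\le h/4+4\alpha^2$ and $a^2/s\le\alpha^2\le0.375$.
Hence
\[
    \frac{(a+s)^2}s\le2\sqrt n-\sqrt6+\frac{L+0.58}4+1.875\le2\sqrt n+\frac{L-1.7}4.
\]
On $[0,\infty)$, the function $x(x-1.7)e^{-x/2}$ is largest at the root $5.02\ldots$ of $x^2-5.7x+3.4$, where its value is below $1.4$.
Therefore
\[
    L\cdot\frac{(a+s)^2}{2s\sqrt n}\le L+\frac{L(L-1.7)e^{-L/2}}8\le L+0.18,
\]
and~\eqref{eq:almost} yields $\E[f(X_n)]\ge\kappa L/\sqrt n$.
\end{proof}

\section{The matching scalar upper bound}\label{sec:upper}

The upper bound rests on a separation of time scales.
Almost all the variance enters during an initial period that carries a negligible share of the total stepsize.
During that period the iterate moves like a Brownian motion, except where the objective is steep or the domain ends.
Afterwards it descends almost deterministically.
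We must show that neither a nonlinear objective nor a barrier that pushes the iterate to one side produces a larger error than a multiple of $|x|$.

We use three lemmas.
The first two concern a scalar instance with $b=1$, translated so that $0$ is a minimizer and $f(0)=0$.
Let
\[
    M_t\coloneqq-\sum_{k=1}^{t-1}\eta_kW_k.
\]
For $u\in\X$ with $u<\sup\X$, let $q(u)$ be the right derivative of $f$ at $u$.
For $u\ge\sup\X$, let $q(u)\coloneqq\infty$.
We use the convention $\infty\cdot0=0$.
By convexity, $g(x)\ge q(u)$ whenever $x\in\X$ and $x>u$.

\begin{lemma}\label{lem:path}
For all real $u\ge\inf\X$ and all $i\le j$,
\[
    X_j\le\max\Bigl\{X_i+M_j-M_i-q(u)(S_j-S_i),\;
    u+\eta_1+\max_{i\le k\le j}\bigl(M_j-M_k-q(u)(S_j-S_k)\bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
If $X_j\le u$, take $k=j$.
Otherwise, let $k\ge i$ be the smallest index such that $X_k,\dots,X_j$ all exceed $u$.
Between times $k$ and $j$ the projection never moves the iterate to the right, so $X_j\le X_k+M_j-M_k-q(u)(S_j-S_k)$.
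Either $k=i$, or $X_{k-1}\le u$ and hence $X_k\le u+\eta_1$.
\end{proof}

The next lemma controls the steep part of the objective.
Following~\cite{BCCP26a}, we find a good iterate by averaging and then bound the later increase of the error.
Following~\cite[Lemma~C.1]{BCCP26b}, we track the expected excess over every threshold.
Those papers treat constant stepsizes; an explicit majorant lets us handle decreasing ones.

\begin{lemma}\label{lem:steep}
Let $u\in\X$ with $u\ge0$, and let $f_u(x)\coloneqq(f(x)-f(u))\one_{\{x>u\}}$.
For all $i<n$,
\[
    \E\bigl[f_u(X_n)\bigr]\le\frac{\E[(X_i-u)_+^2]}{2(S_n-S_i)}+3\eta_i.
\]
Moreover, if $f_u$ is not identically zero, then $\sup_t\E[(X_t-u)_+^3]<\infty$.
\end{lemma}

\begin{proof}
Set $\delta\coloneqq\eta_i$.
We have $(X_{t+1}-u)_+\le|(X_t-u)_+-\eta_tG_t|$ and $(X_t-u)_+\,g(X_t)\ge f_u(X_t)$.
Hence
\[
    \E\bigl[(X_{t+1}-u)_+^2\bigr]\le\E\bigl[(X_t-u)_+^2\bigr]-2\eta_t\E\bigl[f_u(X_t)\bigr]+\eta_t^2.
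\]
Summing over $i\le t<n$ gives a deterministic $k\in\{i,\dots,n-1\}$ with
\begin{equation}\label{eq:good}
    \E\bigl[f_u(X_k)\bigr]\le\frac{\E[(X_i-u)_+^2]}{2(S_n-S_i)}+\frac\delta2.
\end{equation}

Extend $f_u$ to $\R$ by zero on the left of $\X$ and with slope one on the right of $\X$.
The extension is convex, nondecreasing, and $1$-Lipschitz.
Work conditionally on $\F_k$, and let $w\coloneqq\max\{X_k,u\}$ and $F\coloneqq(f_u-f_u(w))_+$.
Since $f_u(X_n)\le f_u(X_k)+F(X_n)$, it is enough to prove that $\E[F(X_n)\mid\F_k]\le5\delta/2$.
We may assume that $F$ is not identically zero, so that it grows at least linearly at $+\infty$.
Define
\[
    C_t(y)\coloneqq\E\bigl[(X_t-y)_+\mid\F_k\bigr],
    \qquad
    \pi(z)\coloneqq e^{-2F(z-2\delta)/\delta},
    \qquad
    C(y)\coloneqq\int_y^\infty\pi(z)\,\mathrm dz.
\]
We claim that
\begin{equation}\label{eq:majorant}
    C_t(y)\le C(y)\qquad\text{for all $t\ge k$ and $y\in\R$}.
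\end{equation}
This holds for $t=k$, because $\pi=1$ on $(-\infty,w+2\delta]$.

Assume it holds for $t$, and first let $y\ge w+\delta$.
Let $\lambda\coloneqq F'(y-\delta)\in[0,1]$, where $F'$ is the right derivative.
Since $|G_t|\le1$, convexity gives
\[
    \E\bigl[(X_{t+1}-y)_+\mid\F_t\bigr]
    \le\frac{1+g(X_t)}2(X_t-y-\eta_t)_++\frac{1-g(X_t)}2(X_t-y+\eta_t)_+.
\]
If $X_t\le y-\delta$, both positive parts vanish; otherwise $g(X_t)\ge\lambda$.
In either case, replacing $g(X_t)$ by $\lambda$ does not decrease the right-hand side.
Thus
\begin{align*}
    C_{t+1}(y)
    &\le\frac{1+\lambda}2C(y+\eta_t)+\frac{1-\lambda}2C(y-\eta_t)\\
    &=C(y)-\frac12\int_{y-\eta_t}^y\bigl((1+\lambda)\pi(z+\eta_t)-(1-\lambda)\pi(z)\bigr)\,\mathrm dz.
\end{align*}
As $F'\le\lambda$ on $(-\infty,y-\delta]$, for $z\le y$ we have $\pi(z+\eta_t)/\pi(z)\ge e^{-2\lambda}\ge(1-\lambda)/(1+\lambda)$.
The integral is therefore nonnegative, and $C_{t+1}(y)\le C(y)$.
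The inequality extends to $y<w+\delta$, because there $C$ has slope $-1$ while $C_{t+1}$ is $1$-Lipschitz.
This proves~\eqref{eq:majorant}.

Now $F(x)=\int(x-y)_+\,\mathrm dF'(y)$ and $F(z-2\delta)\ge(F(z)-2\delta)_+$.
By Tonelli's theorem,
\[
    \E\bigl[F(X_n)\mid\F_k\bigr]
    \le\int C\,\mathrm dF'
    =\int F'(z)\pi(z)\,\mathrm dz
    \le\int_0^\infty e^{-2(v-2\delta)_+/\delta}\,\mathrm dv
    =\frac{5\delta}2.
\]
Together with~\eqref{eq:good}, this proves the first assertion.
For the second, use~\eqref{eq:majorant} with $i=k=1$.
It gives $\E[(X_t-u)_+^3]\le6\int_u^\infty(y-u)C(y)\,\mathrm dy$, which is finite because $C$ decays exponentially.
\end{proof}

The third lemma says that a constant slope is extremal against a log-concave tail.
It is in the spirit of results on the optimality of a single posted price, such as~\cite{RZ83}.

\begin{lemma}\label{lem:slope}
Let $T\colon[0,\infty)\to[0,\infty)$ be nonincreasing, integrable, and log-concave, and let $\Psi(x)\coloneqq\int_x^\infty T(z)\,\mathrm dz$.
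For every $c\in[0,\infty]$ and every nondecreasing $p\colon[0,c)\to[0,\infty)$,
\[
    \int_0^cp(y)\,T\bigl(y+p(y)\bigr)\,\mathrm dy\le\sup_{a\ge0}a\Psi(a).
\]
\end{lemma}

\begin{proof}
Let $\mu\coloneqq\Psi/T$, with $\mu\coloneqq0$ where $T=0$.
As for the Gaussian tail, log-concavity makes $\mu$ nonincreasing.
Hence, for $y,a\ge0$,
\[
    \Psi(y+a)-aT(y+a)=T(y+a)\bigl(\mu(y+a)-a\bigr)\le T(a)\bigl(\mu(a)-a\bigr)_+\eqqcolon J(a).
\]
The function $J$ equals $\Psi(a)-aT(a)$ on an initial interval and vanishes afterwards, so $\int_0^\infty J\le\sup_aa\Psi(a)$.

Suppose first that $p=a_i$ on $(y_{i-1},y_i)$, where $0=y_0\le\dots\le y_k=c$ and $0=a_0\le\dots\le a_k$.
The integral in the statement is then
\begin{align*}
    \sum_{i=1}^ka_i\bigl(\Psi(y_{i-1}+a_i)-\Psi(y_i+a_i)\bigr)
    &\le\sum_{i=1}^k\bigl(a_i\Psi(y_{i-1}+a_i)-a_{i-1}\Psi(y_{i-1}+a_{i-1})\bigr)\\
    &=\sum_{i=1}^k\int_{a_{i-1}}^{a_i}\bigl(\Psi(y_{i-1}+a)-aT(y_{i-1}+a)\bigr)\,\mathrm da
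    \le\int_0^\infty J.
\end{align*}
In general, take such step functions $p_k\uparrow p$, use $T(y+p(y))\le T(y+p_k(y))$, and apply monotone convergence.
\end{proof}

For $D\ge0$, let $\mathcal R_n(D)$ be the supremum of $\E[f(X_n)-f_\star]$ over the scalar instances in which $X_1$ is within distance $D$ of a minimizer.
Let $\mathcal R_n^{\mathrm{iid}}(D)$ be the same supremum over the i.i.d.\ ones.

\begin{theorem}\label{thm:upper}
Suppose that the stepsizes are nonincreasing, $V_n\to\infty$, and $\eta_nS_n=o(V_n)$.
Then, for every $D\ge0$,
\[
    \mathcal R_n^{\mathrm{iid}}(D)=\bigl(2\kappa+o(1)\bigr)\frac{b^2V_n}{S_n}
    \qquad\text{and}\qquad
    \mathcal R_n(D)\le\Bigl(\frac14+o(1)\Bigr)\frac{b^2V_n}{S_n}.
\]
In particular, for $\eta_t=\gamma/\sqrt t$,
\[
    \lim_{n\to\infty}\frac{\sqrt n}{\log n}\,\mathcal R_n^{\mathrm{iid}}(D)=\kappa\gamma b^2,
\]
so no choice of scalar i.i.d.\ instances started at a minimizer improves the constant of Theorem~\ref{thm:lower}.
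\end{theorem}

\begin{proof}
Write $\rho\coloneqq\sqrt{V_n}$.
Since $V_n\le\eta_1S_n$, we have $S_n\to\infty$ and $\rho/S_n\to0$.
For the lower bound, use the instance of Theorem~\ref{thm:lower} with $\epsilon=\alpha\rho/S_n$.
Then $|X_n|\ge(|M_n|-\alpha\rho)_+$, and $M_n/\rho$ converges in law to $Z$ by Lindeberg's theorem.
Hence
\[
    \liminf_n\frac{S_n}{V_n}\E\bigl[f(X_n)\bigr]\ge\alpha\,\E\bigl[(|Z|-\alpha)_+\bigr]=2\kappa.
\]
For the upper bounds, take any sequence of horizons $n\to\infty$ and one instance for each, translated so that $f(0)=f_\star=0$ and $|X_1|\le D$.
It suffices to prove the bounds along a subsequence.

\medskip\noindent\emph{Step 1: rescaling.}
Define $Y_t\coloneqq X_t/\rho$ and, for $y\ge0$, $p_n(y)\coloneqq S_nq(\rho y)/\rho$.
The function $p_n$ is nondecreasing and right-continuous, with values in $[0,\infty]$, and
\[
    I_n\coloneqq\frac{S_n}{V_n}\E\bigl[f(X_n)\one_{\{X_n>0\}}\bigr]=\int_0^\infty p_n(y)\,\Pb(Y_n>y)\,\mathrm dy.
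\]
Let $\tilde p_n$ and $\tilde I_n$ be the same objects for the instance reflected through $0$.
Our task is to bound $I_n+\tilde I_n$.
By Helly's selection theorem, we may assume that $p_n\to p$ and $\tilde p_n\to\tilde p$ pointwise, with values in $[0,\infty]$.
Let
\[
    c\coloneqq\inf\{y\ge0:p(y)=\infty\},
    \qquad
    \tilde c\coloneqq\inf\{y\ge0:\tilde p(y)=\infty\},
\]
where $\inf\emptyset=\infty$.
In the limit, $c$ and $-\tilde c$ act as barriers.

For $\theta\in(0,1)$, let $m_\theta$ be the first index with $S_{m_\theta}\ge\theta S_n$.
As $n\to\infty$, we have $S_{m_\theta}/S_n\to\theta$ and $\eta_{m_\theta}S_n/V_n\le\eta_{m_\theta}S_{m_\theta}/(\theta V_{m_\theta})\to0$.
Letting $\theta$ tend to zero slowly with $n$ gives indices $m=m(n)\le n$ such that
\begin{equation}\label{eq:scales}
    S_m=o(S_n),
    \qquad
    V_n-V_m\le\eta_mS_n=o(V_n).
\end{equation}

We apply Lemma~\ref{lem:path} on each side of $m$.
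For $y\ge0$ and $m\le i\le j\le n$, it gives
\begin{equation}\label{eq:late}
    Y_j\le\max\Bigl\{y,\;Y_i-p_n(y)\frac{S_j-S_i}{S_n}\Bigr\}+\omega_n,
    \qquad
    \omega_n\coloneqq\frac{\eta_1+2\max_{m\le k\le n}|M_k-M_m|}\rho.
\end{equation}
By Doob's inequality and~\eqref{eq:scales}, $\E[\omega_n^2]\to0$.
Next, let $z=0$ or $0<z<\tilde c$.
For large $n$, the point $-\rho z$ lies in $\X$ and the negative part of $q(-\rho z)$ is $O(\rho/S_n)$.
The lemma with $u=-\rho z$, $i=1$, and $j=m$ gives
\begin{equation}\label{eq:early}
    Y_m\le\max\Bigl\{\frac{M_m}\rho,\;\max_{k\le m}\frac{M_m-M_k}\rho-z\Bigr\}+o(1),
\end{equation}
with a deterministic remainder.
Taking $z=0$ and using Burkholder's inequality with $|W_t|\le2$, we find a constant $\Gamma$, independent of $n$, such that
\begin{equation}\label{eq:fourth}
    \E\bigl[(Y_m)_+^4\bigr]\le\Gamma.
\end{equation}

\medskip\noindent\emph{Step 2: the descent after time $m$.}
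Let $T$ be any nonincreasing left-continuous function on $(0,\infty)$ such that
\begin{equation}\label{eq:tail}
    \limsup_n\Pb\bigl(\min\{Y_m,c\}>x\bigr)\le T(x)\qquad\text{for all }x>0.
\end{equation}
We claim that
\begin{equation}\label{eq:limit}
    \limsup_nI_n\le\int_0^cp(y)\,T\bigl(y+p(y)\bigr)\,\mathrm dy.
\end{equation}

Fix $0<y<c$, and write $o_\Pb(1)$ for terms that tend to zero in probability.
Inequality~\eqref{eq:late} between times $m$ and $n$ gives $Y_n\le\max\{y,Y_m-p(y)\}+o_\Pb(1)$.
If $c<\infty$, let $z>c$ and $\theta\in(0,1)$.
Since $p_n(z)\to\infty$, inequality~\eqref{eq:late} between $m$ and $m_\theta$, together with~\eqref{eq:fourth}, gives $Y_{m_\theta}\le z+o_\Pb(1)$.
Applying~\eqref{eq:late} between $m_\theta$ and $n$ then gives $Y_n\le\max\{y,z-(1-\theta)p(y)\}+o_\Pb(1)$.
As $z$ and $\theta$ are arbitrary, in all cases
\[
    Y_n\le\max\bigl\{y,\;\min\{Y_m,c\}-p(y)\bigr\}+o_\Pb(1).
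\]
Thus $\limsup_n\Pb(Y_n>y')\le T(y+p(y))$ whenever $y<y'$.
Letting $y\uparrow y'$ and renaming, we obtain
\begin{equation}\label{eq:pointwise}
    \limsup_n\Pb(Y_n>y)\le T\bigl(y+p(y)\bigr)
\end{equation}
at every continuity point $y\in(0,c)$ of $p$.

To integrate this bound, fix $A>0$ and split $I_n$ at $y_n\coloneqq\min\bigl\{A,\inf\{y\ge0:p_n(y)\ge A\}\bigr\}$.
On $[0,y_n)\subset[0,A]$ the integrand is at most $A$, and every $y>c$ eventually lies outside $[0,y_n)$.
By~\eqref{eq:pointwise} and the reverse Fatou lemma, the upper limit of this part is at most the right-hand side of~\eqref{eq:limit}.

The remaining part equals $(S_n/V_n)\E[f_u(X_n)]$ with $u=\rho y_n\in\X$.
By Lemma~\ref{lem:steep} with $i=m_{1/2}$ and by~\eqref{eq:scales}, it is at most $(1+o(1))\E[(Y_i-y_n)_+^2]+o(1)$.
Either $y_n=A$ or $p_n(y_n)\ge A$, so for large $n$ inequality~\eqref{eq:late} gives
\[
    (Y_i-y_n)_+\le(Y_m-A/3)_++\omega_n.
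\]
By~\eqref{eq:fourth}, the upper limit of the remaining part is at most $9\Gamma/A^2$.
Letting $A\to\infty$ proves~\eqref{eq:limit}.

\medskip\noindent\emph{Step 3: i.i.d.\ noise.}
We may assume that the variance of $W_1$, which can depend on $n$, converges to some $\sigma^2\le1$.
The increments of $M_t/\rho$ up to time $m$ are independent, centered, and bounded by $2\eta_1/\rho\to0$, and their total variance tends to $\sigma^2$.
By the invariance principle for triangular arrays~\cite{Prokhorov56}, applied to these increments in reverse order,
\[
    \frac1\rho\Bigl(M_m,\;\max_{k\le m}(M_m-M_k)\Bigr)
    \longrightarrow
    \sigma\Bigl(B_1,\;\max_{0\le t\le1}B_t\Bigr)
\]
in law, where $B$ is a standard Brownian motion.
(For $\sigma=0$, this follows from Kolmogorov's inequality.)
For $x>0$, inequality~\eqref{eq:early}, the bound $\sigma\le1$, and the reflection principle give
\[
    \limsup_n\Pb(Y_m>x)
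    \le\Pb\Bigl(B_1\ge x\ \text{ or }\max_{0\le t\le1}B_t\ge x+z\Bigr)
    =Q(x)+Q(x+2z).
\]
Let $z\uparrow\tilde c$, or take $z=0$ if $\tilde c=0$.
Then~\eqref{eq:tail} holds with
\[
    T(x)=Q(x)\one_{\{x\le c\}}+Q(x+2\tilde c).
\]
Each summand satisfies the assumptions of Lemma~\ref{lem:slope}, so~\eqref{eq:limit} yields
\[
    \limsup_nI_n\le\sup_{a\ge0}a\bigl(\psi(a)-\psi(c)\bigr)_++\sup_{a\ge0}a\,\psi(a+2\tilde c).
\]
Since $\psi$ is decreasing and log-concave,
\[
    \psi(a)-\psi(c)\le\psi(a)\Bigl(1-\frac{\psi(c)}{\psi(0)}\Bigr),
    \qquad
    \psi(a+2\tilde c)\le\psi(a+\tilde c)\le\psi(a)\frac{\psi(\tilde c)}{\psi(0)}.
\]
Therefore
\[
    \limsup_nI_n\le\kappa\Bigl(1+\frac{\psi(\tilde c)-\psi(c)}{\psi(0)}\Bigr).
\]
The same bound holds for $\tilde I_n$ with $c$ and $\tilde c$ exchanged.
The barrier terms cancel in the sum, and $\limsup_n(I_n+\tilde I_n)\le2\kappa$.

\medskip\noindent\emph{Step 4: general noise.}
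By~\eqref{eq:distance}, we may assume that $Y_m$ converges in law to some $Y$ with $\E[Y^2]\le1$.
Then~\eqref{eq:tail} holds with $T(x)=\Pb(Y\ge x)$.
For $x\ge0$, the set $\{y\in[0,c):y+p(y)\le x\}$ is empty or is an interval with endpoints $0$ and $\bar y\le x$.
In its interior $p\le x-\bar y$ by monotonicity, so the integral of $p$ over it is at most $\bar y(x-\bar y)\le x^2/4$.
By~\eqref{eq:limit} and Tonelli's theorem, $\limsup_nI_n\le\E[(Y_+)^2]/4$.
Adding the reflected bound gives $\limsup_n(I_n+\tilde I_n)\le1/4$.

Finally, for $\eta_t=\gamma/\sqrt t$ we have $V_n\sim\gamma^2\log n$ and $S_n\sim2\gamma\sqrt n$, which gives the last assertion.
\end{proof}

The theorem also covers $\eta_t=\gamma/\sqrt{t(1+\log t)}$, which attains the optimal dimension-free anytime rate $\sqrt{(\log n)/n}$ on bounded domains~\cite{KS26}.
On the line, with no bound on the diameter, its worst-case error under i.i.d.\ noise is $(\kappa+o(1))\gamma b^2(\log\log n)\sqrt{(\log n)/n}$.

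\section{The planar horizon-independent lower bound}\label{sec:plane}

We now fix the instance and let the horizon grow.
To build a single hard objective, we use the classical device of adding up terms that act at widely separated horizons.
On the line this cannot work, because the earlier terms confine the iterate.
In the plane, we make each term vanish on a wedge.
The earlier terms then push the iterate toward the wide end of their wedges, where the noise can keep accumulating.

\begin{theorem}\label{thm:fixed}
Let $\gamma>0$ and $\eta_t=\gamma/\sqrt t$.
\begin{enumerate}
    \item Every scalar instance satisfies
    \[
        \limsup_{n\to\infty}\sqrt n\;\E\bigl[f(X_n)-f_\star\bigr]\le6\gamma b^2.
    \]
    \item Let $(r_n)$ be positive with $\liminf_nr_n\sqrt n/\log n=0$.
    There are a convex $(b/2)$-Lipschitz function $f\colon\R^2\to\R$ minimized at $0$, a Borel subgradient selection, and integers $n_1<n_2<\cdots$ such that, for $X_1=0$ and $W_t=(b\xi_t/2,0)$,
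    \[
        \frac{\E[f(X_{n_j})-f_\star]}{r_{n_j}}\to\infty
        \qquad\text{and}\qquad
        \frac{f(X_{n_j})-f_\star}{r_{n_j}}\to\infty\quad\text{almost surely}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, normalize as in Section~\ref{sec:upper}.
By symmetry, it suffices to prove the bound $3\gamma$ for the error incurred to the right of the set of minimizers.
We may assume that there is a largest minimizer $u$ and that $u<\sup\X$, since otherwise this error is zero.
By Lemma~\ref{lem:steep}, the variables $(X_t-u)_+$ are bounded in $L^3$.
The same lemma with $i=\lceil n/2\rceil$ then gives $\E[f_u(X_n)]\to0$.
As $f_u$ is strictly increasing to the right of $u$, it follows that $(X_n-u)_+\to0$ in probability, and hence in $L^2$.
Applying the lemma once more with $i=\lceil\theta n\rceil$, for $\theta\in(0,1)$, gives $\limsup_n\sqrt n\,\E[f_u(X_n)]\le3\gamma/\sqrt\theta$.
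Now let $\theta\uparrow1$.

For the second part, we take
\[
    f(x,y)\coloneqq\sum_{j=0}^\infty\epsilon_j\bigl(|x|-s_jy\bigr)_+,
    \qquad
    g(x,y)\coloneqq\sum_{j=0}^\infty\epsilon_j\one_{\{|x|>s_jy\}}\bigl(\operatorname{sign}(x),-s_j\bigr),
\]
with parameters satisfying
\begin{equation}\label{eq:parameters}
    \epsilon_0=\tfrac18,\qquad s_0=1,\qquad0<\epsilon_j\le\epsilon_{j-1}/2,\qquad0<s_j\le s_{j-1}.
\end{equation}
For any such choice, $f$ is convex, $f_\star=f(0)=0$, and $g$ is a subgradient selection with $\|g\|\le\sqrt2/4<1/2$.
Write $X_t=(x_t,y_t)$ and $M_t\coloneqq-\frac12\sum_{k<t}\eta_k\xi_k$.
The sequence $(y_t)$ is nonnegative and nondecreasing.

We choose $(s_j,\epsilon_j,n_j)$ by induction on $j\ge1$, starting from $n_0=1$.
Let $s\coloneqq s_{j-1}$, and fix $\theta>0$ with $21\sqrt\theta/s^2\le2^{-j}$.
For a large horizon $n$ to be chosen, let $\rho\coloneqq\sqrt{V_n}$ and
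\[
    s_j\coloneqq\frac{\theta^3}2\le s,
    \qquad
    \epsilon_j\coloneqq\frac{\theta^2\rho}{2S_n}.
\]
We claim that, for all sufficiently large $n$ and every choice of the later parameters satisfying~\eqref{eq:parameters},
\begin{equation}\label{eq:stage}
    \Pb\Bigl(f(X_n)\ge\frac{\theta^4V_n}{4S_n}\Bigr)\ge1-2^{-j}.
\end{equation}

Call a term of $f$ \emph{old} if its index is below $j$, and \emph{active} at time $t$ if its indicator in $g(X_t)$ equals one.
Write $x_t=M_t-A_t-N_t$, where $A_t$ and $N_t$ are the horizontal displacements accumulated from the old terms and from the other terms.
Up to time $n$, the total variation of $N_t$ is at most $2\epsilon_jS_n=\theta^2\rho$.
Each old term raises the second coordinate by at least $s$ times the size of its horizontal displacement, so $|A_t|\le y_t/s$.
If an old term is active at a time $t\le n$, then $y_t<|x_t|/s$, and therefore
\begin{equation}\label{eq:active}
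    |M_t|\le\frac{2|x_t|}{s^2}+\theta^2\rho.
\end{equation}

Let $k$ be the first index with $V_k\ge(1-\theta^2)V_n$, and let $\Omega\coloneqq\max_{k\le t\le n}|M_n-M_t|$.
By Lindeberg's theorem, $2M_n/\rho$ and $2(M_n-M_k)/(\theta\rho)$ converge in law to $Z$, so their distribution functions converge uniformly.
These variables do not depend on $f$.
We split the event $\{|x_n|\le\theta^2\rho\}$ into two cases.

Suppose that no old term is active at times $k,\dots,n-1$.
Then $|x_k+M_n-M_k|\le2\theta^2\rho$.
Since $M_n-M_k$ is independent of $x_k$, this inequality has probability at most $8\theta/\sqrt{2\pi}+o(1)$, which is below $4\theta$ for large $n$.

Otherwise, let $t$ be the last of these times at which an old term is active.
Then $|x_t|\le2\theta^2\rho+\Omega+\eta_1$, and~\eqref{eq:active} gives
\[
    |M_n|\le\frac{5\theta^2\rho+3\Omega+2\eta_1}{s^2}.
\]
For large $n$, it follows that $\Omega>\sqrt\theta\rho$ or $|M_n|\le9\sqrt\theta\rho/s^2$.
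The first event has probability at most $\theta/4$, by Kolmogorov's inequality for the reversed increments.
The second has probability at most $15\sqrt\theta/s^2$ for large $n$, by the Gaussian approximation.

Finally, \eqref{eq:distance} and Markov's inequality give $\Pb(y_n>\rho/\theta)\le\theta^2$.
Outside an event of probability at most $21\sqrt\theta/s^2$, we thus have $|x_n|>\theta^2\rho$ and $y_n\le\rho/\theta$, so that
\[
    f(X_n)\ge\epsilon_j\bigl(|x_n|-s_jy_n\bigr)\ge\frac{\epsilon_j\theta^2\rho}2=\frac{\theta^4V_n}{4S_n}.
\]
This proves~\eqref{eq:stage}, with a threshold on $n$ that does not depend on the later parameters.

Since $\rho/S_n\to0$ and $\liminf_nr_nS_n/V_n=0$, we can choose $n=n_j>n_{j-1}$ beyond this threshold so that $\epsilon_j\le\epsilon_{j-1}/2$ and $\theta^4V_n/(4S_n)\ge jr_n$.
This completes the induction.
The resulting function satisfies $\Pb(f(X_{n_j})\ge jr_{n_j})\ge1-2^{-j}$ for every $j\ge1$.
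Hence $\E[f(X_{n_j})]\ge jr_{n_j}/2$, and the almost sure statement follows from the Borel--Cantelli lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCC26}
G.~Beretta, T.~Cesari, and R.~Colomboni.
The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one.
arXiv:2610.30143, 2026.

\bibitem{BCCP26a}
G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice.
New bounds for the last iterate of the Stochastic subGradient Method.
arXiv:2606.24879, 2026.

\bibitem{BCCP26b}
G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice.
Sharp last-iterate bounds for the Stochastic subGradient Method.
arXiv:2611.27922, 2026.

\bibitem{CR26}
L.~Condat and P.~Richt\'arik.
Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent.
arXiv:2611.32428, 2026.

\bibitem{FS98}
P.~Flajolet and B.~Salvy.
Euler sums and contour integral representations.
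\emph{Experimental Mathematics}, 7(1):15--35, 1998.

\bibitem{GS26}
B.~Grimmer and Q.~Shen.
Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization.
arXiv:2610.42048, 2026.

\bibitem{HLPR19}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{Conference on Learning Theory}, pages 1579--1613, 2019.

\bibitem{KS26}
G.~Kornowski and O.~Shamir.
Gradient descent's last iterate is often (slightly) suboptimal.
arXiv:2604.13870, 2026.

\bibitem{Orabona20}
F.~Orabona.
Last iterate of SGD converges (even in unbounded domains).
Blog post, \emph{Parameter-free Learning and Optimization Algorithms}, 7 August 2020.

\bibitem{OW26}
W.~Ou and X.~Wang.
Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds.
arXiv:2609.32729, 2026.

\bibitem{Prokhorov56}
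Yu.~V. Prokhorov.
Convergence of random processes and limit theorems in probability theory.
\emph{Theory of Probability and Its Applications}, 1(2):157--214, 1956.

\bibitem{RZ83}
J.~Riley and R.~Zeckhauser.
Optimal selling strategies: When to haggle, when to hold firm.
\emph{Quarterly Journal of Economics}, 98(2):267--289, 1983.

\bibitem{SZ13}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \emph{International Conference on Machine Learning}, pages 71--79, 2013.

\bibitem{ZG23}
M.~Zamani and F.~Glineur.
Exact convergence rate of the last iterate in subgradient methods.
arXiv:2307.11134, 2023.

\end{thebibliography}

\end{document}
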